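# The QAP-Polytope and Its Typical Faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Any three vertices of the quadratic assignment polytope $\mathcal{QAP}_n$ span a face, while some sets of four do not. We show that typical vertex sets behave very differently, and we locate their threshold asymptotically. Fix $\varepsilon>0$ and let $n\to\infty$. Almost every set of at most $(1-\varepsilon)n^3/(4\log n)$ vertices is the vertex set of a simplex face. Almost no set of at least $(1+\varepsilon)n^3/(4\log n)$ vertices lies in any proper face. This is the threshold that Donoho and Tanner found for Gaussian random polytopes with the same dimension and number of vertices. It is also the threshold up to which a distribution on random rankings is determined by its second-order marginals. The same methods show that the volume of $\mathcal{QAP}_n$, raised to the power $1/\dim\mathcal{QAP}_n$, is asymptotic to $\sqrt{8\pi e\log n}\;n^{-5/2}$.

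**Keywords:** Quadratic Assignment Problem, QAP-Polytope, Neighborliness, Sharp Threshold, Volume

**MSC Classification:** 52B12, 52B05, 90C27, 60D05

## 1 Introduction

The quadratic assignment problem, in the form of Lawler (1963), asks for a permutation $\sigma$ of $\{1,\dots,n\}$ that minimizes

$$\sum_{i<k} d_{i\sigma(i)k\sigma(k)}+\sum_i c_{i\sigma(i)} .$$

Linearizing the objective gives the polytope $\mathcal{QAP}_n$, which has one vertex for each permutation. A nonempty set of permutations is the vertex set of a face exactly if it is the set of optimal solutions of some instance. To understand the facial structure thus means to understand which sets of assignments can be optimal together.

Most of what is known concerns the two ends of the face lattice. The dimension and the first facets were found by Barvinok (1992) and by Padberg and Rijal (1996). Jünger and Kaibel (2001a) gave short proofs by their star-transformation, with the aim of opening the facial structure to deeper study. Further facets are due to Jünger and Kaibel (2001b) and Aurora and Tiwary (2020). At the other end, $\mathcal{QAP}_n$ is isomorphic to a face of a cut polytope, so any three of its vertices span a face (Deza, Laurent and Poljak, 1992). For $n\ge6$ this stops at three: among the products of three disjoint transpositions, the four even ones and the four odd ones have the same barycenter.

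Such examples are very special, and one may ask what happens for most sets of $K$ vertices. For the convex hull of $N$ Gaussian points in $\mathbb R^D$, with $N/D$ large and $N$ subexponential in $D$, Donoho and Tanner (2009) showed that the answer changes at $K\sim D/(2\log(N/D))$. Their analysis rests on rotation invariance, which $\mathcal{QAP}_n$ lacks. The closest work on permutations is that of Jagabathula and Shah (2011). They recover a distribution on $K$ random permutations, with generic weights, as the sparsest one having given marginals. For second-order marginals their positive results reach $K\approx n^2$ and their impossibility result begins at $K\approx n^3$, up to logarithmic factors. To our knowledge, not even the order of magnitude of the threshold for faces of $\mathcal{QAP}_n$ was known.

In this paper we prove that, as $n\to\infty$, there is a sharp threshold at

$$K_n=\frac{n^3}{4\log n}\sim\frac{\dim\mathcal{QAP}_n}{2\log n!}.$$

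Below $(1-\varepsilon)K_n$, almost every set of permutations is exactly the set of optima of some instance. Above $(1+\varepsilon)K_n$, almost no set consists of optima of an instance with a nonconstant objective (Theorem 13). We also show that, in its isotropic realization, the polytope extends to distance $(1+o(1))\sqrt{2\log n!}$ in almost every direction. This gives the asymptotics of its volume (Theorem 15).

Both halves of the proof have to turn an approximate object into an exact one. Below the threshold, the natural candidate for an objective is a sum of $K$ peaks, like the dual certificates of sparse recovery (Fuchs, 2004). Its peaks have unequal heights, and near the threshold the noise is large enough to make neighbors of some peaks better than the peaks themselves. We repair both defects with rows that are held in reserve and revealed block by block. This combines the golfing scheme of Gross (2011) with the inductive construction of Jünger and Kaibel (2001a).

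Above the threshold, we tilt the uniform distribution towards the sample and use a truncated second moment, as in the theory of the random energy model (Derrida, 1981). One error term is too large for a linear correction. We remove it on cubes spanned by disjoint transpositions, using the sine trick of Krivine (1979).

Section 2 fixes the notation and introduces the isotropic realization. Section 3 constructs the objective, Section 4 constructs the convex combination, and Section 5 derives the results.

## 2 The Polytope $\mathcal{QAP}_n$

### 2.1 Permutations as Cliques

We use the graph formulation of Jünger and Kaibel (2001a). The *nodes* are the pairs $(i,j)\in\{1,\dots,n\}^2$, and two nodes form an *edge* if they share neither a row nor a column. For a node set $U$, let $\mathcal E(U)$ be the set of edges inside $U$. We identify a permutation $\sigma\in S_n$ with the clique $\{(i,\sigma(i))\}$. Let $x_u(\sigma)$ and $y_e(\sigma)$ indicate whether $u\in\sigma$ and $e\in\mathcal E(\sigma)$. Then

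$$\mathcal{QAP}_n=\operatorname{conv}\{(x(\sigma),y(\sigma))\mid\sigma\in S_n\}.$$

Let $\mathcal F$ be the space of functions on $S_n$ spanned by $1$, the $x_u$ and the $y_e$. These are the affine functions on the polytope. Every product $x_ux_w$ belongs to $\mathcal F$.

For a set $R$ of rows, $\sigma|_R$ is the part of $\sigma$ in these rows, and $\operatorname{dist}_R(\sigma,\tau)$ is the number of rows in $R$ where $\sigma$ and $\tau$ differ. We omit $R$ if it contains all rows.

Throughout, $n$ is large, logarithms are natural, and $L=\log n!\sim n\log n$. The *sample* $\sigma_1,\dots,\sigma_K$ consists of independent uniform permutations. An event holds *with high probability* (whp) if its probability tends to $1$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. For a clique $U$ and a uniform permutation $\tau$,

$$\Pr[\,|\tau\cap U|\ge j\,]\le 1/j!. \tag{1}$$

### 2.2 An Isotropic Realization

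We equip functions on $S_n$ with the inner product $\langle f,h\rangle=\mathbb E\,fh$ and the norms $\|f\|_p$ of the uniform distribution. The following facts are standard (see Diaconis, 1988). Their use for this polytope goes back to Barvinok (1992).

The action of $S_n$ on ordered pairs of distinct elements contains the irreducible representations $(n)$, $(n-1,1)$, $(n-2,2)$, $(n-2,1,1)$, with multiplicities $1,2,1,1$. We number them $\lambda=0,1,2,3$. At a permutation with $a$ fixed points and $b$ two-cycles, their characters are

$$\chi_0=1,\qquad \chi_1=a-1,\qquad \chi_2=\tfrac12a(a-3)+b,\qquad \chi_3=\tfrac12(a-1)(a-2)-b. \tag{2}$$

Their dimensions are $d_\lambda=\chi_\lambda(\mathrm{id})$. Each fixed moment of each $\chi_\lambda$ is bounded independently of $n$.

Let $H_\lambda$ be the span of the matrix entries of representation $\lambda$. It has dimension $d_\lambda^2$, and $\mathcal F$ is the orthogonal sum of the four spaces $H_\lambda$. They are irreducible and pairwise inequivalent under two-sided translations. The orthogonal projection onto $H_\lambda$ is

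$$(P_\lambda f)(\sigma)=d_\lambda\,\mathbb E_\tau\,\chi_\lambda(\sigma^{-1}\tau)f(\tau).$$

Put $H=H_1\oplus H_2\oplus H_3$ and $D=\dim H=\dim\mathcal{QAP}_n\sim n^4/2$. The vector

$$v_\sigma=\sum_{\lambda=1}^3d_\lambda\chi_\lambda(\sigma^{-1}\,\cdot\,)\in H$$

satisfies $\langle v_\sigma,f\rangle=f(\sigma)$ for all $f\in H$. Hence

$$\mathcal P=\operatorname{conv}\{v_\sigma\mid\sigma\in S_n\}$$

is a full-dimensional polytope in $H$ that is affinely isomorphic to $\mathcal{QAP}_n$. Its vertices have length $\sqrt D$. A uniform vertex has mean zero and identity covariance. In particular, $0$ is an interior point.

### 2.3 Two Probabilistic Tools

The matrix Bernstein inequality (Tropp, 2012) concerns independent, centered, self-adjoint $d\times d$ matrices $X_k$ with $\|X_k\|\le b$ and $\|\sum\mathbb EX_k^2\|\le v$ in operator norm. It states that

$$\Pr\Big[\Big\|\sum X_k\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

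For $d\le n^4$ it follows that, except with negligible probability,

$$\Big\|\sum X_k\Big\|\le(\sqrt v+b)\log^2n. \tag{3}$$

Next, let $X_1,\dots,X_K$ be independent copies of a centered vector in $\mathbb R^D$ with identity covariance. Bentkus (2003) proved that $K^{-1/2}\sum X_k$ and a standard Gaussian vector assign to each convex set probabilities that differ by at most $400D^{1/4}\,\mathbb E|X_1|^3/\sqrt K$.

## 3 An Objective with Prescribed Optima

### 3.1 Weights on the Edges

In this section $\varepsilon\in(0,1)$ is fixed and $K=\lfloor(1-\varepsilon)K_n\rfloor$. Choose constants $0<\delta\le1/50$ and $\theta<1$ with $\theta(1-13\delta)>1-\varepsilon$, and put $\kappa=10^{-4}$. Partition the rows into *reserve blocks* $B_1,\dots,B_{13}$ of size $m=\lfloor\delta n\rfloor$ and a main part $R$ of size $r\ge(1-13\delta)n$.

Let $\mathcal G$ be the event that any two sample permutations share at most $\log n$ nodes and that every edge lies in at most $2K/n^2$ of them. By (1) and Chernoff's bound, $\mathcal G$ holds whp. Call a permutation $\tau$ *heavy* for a node set $U$ if $|\tau\cap U|>n^{2/3}$, and *light* otherwise.

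**Lemma 1.** *On $\mathcal G$, for every $U$ with $|U|\le2n$, the sum of $|\sigma_l\cap U|$ over the heavy $\sigma_l$ is at most $(1+o(1))|U|$.*

*Proof.* Take any $q\le\lceil3n^{1/3}\rceil$ heavy permutations, and let $\Sigma\ge qn^{2/3}$ be the sum of their intersection sizes. Then $|U|\ge\Sigma-q^2\log n\ge(1-o(1))\Sigma$. This excludes $q=\lceil3n^{1/3}\rceil$, so we may take all heavy permutations. □

For an edge $e=\{u,w\}$ define

$$\omega_e=\Big(x_u-\frac1n\Big)\Big(x_w-\frac1n\Big)-\frac1{n^2(n-1)} .$$

This function has mean zero. Write $\omega_b=\sum_eb_e\omega_e$. If $|U|=O(n)$, then

$$\sum_{e\in\mathcal E(U)}|\omega_e(\tau)|\le\tfrac12\big(|\tau\cap U|+|U|/n\big)^2+1. \tag{4}$$

**Lemma 2.** *For all edge weights $b$ we have $\mathbb E\,\omega_b^2\le(1+O(1/n))\,n^{-2}\sum_eb_e^2$.*

*Proof.* The matrix $\xi=(x_{(i,j)}-1/n)$ is representation $1$ on $\mathbf 1^\perp$, extended by zero. Up to an additive constant, $\omega_b$ is the Frobenius product of $\xi\otimes\xi$ with the following matrix $B$. Its entry in position $((i,k),(j,l))$ is $\frac12b_{\{(i,j),(k,l)\}}$, and is zero if $i=k$ or $j=l$. Thus $\|B\|_F^2=\frac12\sum b_e^2$.

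The space $\mathbf 1^\perp\otimes\mathbf 1^\perp$ contains each of the four representations once. Let $\Pi_\lambda$ be the corresponding orthogonal projections. Schur orthogonality gives

$$\mathbb E\,\omega_b^2=\sum_{\lambda=1}^3\|\Pi_\lambda B\Pi_\lambda\|_F^2/d_\lambda .$$

The terms $\lambda=2,3$ sum to at most $\|B\|_F^2/d_2=\sum b_e^2/(n(n-3))$.

The range of $\Pi_1$ consists of the arrays $\operatorname{diag}(z)-(z\mathbf 1^T+\mathbf 1z^T)/n$ with $z\perp\mathbf 1$. Only a fraction $O(1/n)$ of the squared norm of such an array lies off the diagonal. Both the rows and the columns of $B$ are supported on off-diagonal pairs. Hence $\|\Pi_1B\Pi_1\|_F^2=O(n^{-2})\|B\|_F^2$, and the term $\lambda=1$ is $O(n^{-3})\sum b_e^2$. □

**Lemma 3.** *Let $C$ be a constant and $U$ a union of at most $C$ cliques. Let $b$ be supported on $\mathcal E(U)$, with $|b_e|\le C$ and $\sum b_e^2\le W$. Take at most $K$ independent uniform permutations, and let $S$ be the sum of $\omega_b$ over those that are light for $U$. If $0<t\le CW$ and $n$ is large, then*

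$$\Pr[S\ge t]\le2\,n^{-2t^2/(\theta rW)} .$$

We call $S$ the *light sum*.

*Proof.* Put $v=\theta r/(4\log n)$ and $z=t/(vW)=O(\log n/n)$. Let $\tau$ be uniform and $a=|\tau\cap U|$. By (1) and Hölder's inequality, $\mathbb Ee^{sa}=O(1)$ for every fixed $s$.

By (4), $|z\omega_b(\tau)|$ is $o(1)$ if $a\le\log n$, and is at most $a$ if $\log n<a\le n^{2/3}$. Moreover, $\omega_b$ is polynomially bounded. So the event $a>\log n$ contributes only negligible amounts to the expectations of $\omega_b$, $\omega_b^2$ and the exponential below. Expanding to second order and using Lemma 2 gives

$$\mathbb E\exp\big(z\,\omega_b(\tau)1_{\tau\text{ light}}\big)\le1+(1+o(1))\frac{z^2W}{2n^2}+\text{negligible}.$$

Since $v$ exceeds $K/n^2$ by a constant factor greater than one, $\mathbb Ee^{zS}\le2e^{z^2vW/2}$. Markov's inequality completes the proof. □

### 3.2 A First Approximation

Define

$$A_e=\sum_{l=1}^K\omega_e(\sigma_l),\qquad F(\sigma)=\sum_{e\in\mathcal E(\sigma|_R)}A_e .$$

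The function $F$ belongs to $\mathcal F$ and depends on the sample only through the rows in $R$. It has a peak of height about $r^2/2$ at each $\sigma_k$. The constant in $K_n$ is dictated by the next lemma.

**Lemma 4.** *There is a constant $c>0$ such that whp $F(\sigma)\le r^2/2-cn^2$ for every $\sigma$ with $\operatorname{dist}_R(\sigma,\sigma_l)>\kappa n$ for all $l$.*

*Proof.* Fix a small $\zeta>0$. Consider an index set $J$ with $|J|\le2/\zeta$, and condition on the $\sigma_l$ with $l\in J$. Let $U_0\subseteq\bigcup_{l\in J}\sigma_l|_R$ be a clique of size $\alpha r$, and let $U\supseteq U_0$ be a clique with row set $R$. We apply Lemma 3 twice to the permutations outside $J$.

For unit weights on $\mathcal E(U_0)$, take $W=r^2$. The light sum for $U_0$ exceeds $\zeta r^2$ with probability $n^{-\Omega(n)}$.

For unit weights on $\mathcal E(U)\setminus\mathcal E(U_0)$, take $W=(1-\alpha^2+\zeta)r^2/2$. The light sum for $U$ exceeds $\sqrt\theta\,W$ with probability at most $2n^{-(1-\alpha^2+\zeta)r}$.

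There are $2^{O(n)}$ choices of $(J,U_0)$, and each has at most $n^{(1-\alpha)r}$ extensions $U$. Since $1-\alpha\le1-\alpha^2$, whp none of these events occurs.

Assume this and $\mathcal G$. Given $\sigma$, put $U=\sigma|_R$, $\alpha_l=|\sigma_l\cap U|/r$ and $J=\{l\mid\alpha_l\ge\zeta\}$. Lemma 1 gives $|J|\le2/\zeta$. Let $U_0=U\cap\bigcup_{l\in J}\sigma_l$ have size $\alpha r$. Then $\sum_{l\in J}\alpha_l\le\alpha+o(1)$, and $\alpha_l\le\min(\alpha,1-\kappa)$ for $l\in J$.

By (4), the indices in $J$ contribute at most $\frac{r^2}2(\alpha\min(\alpha,1-\kappa)+o(1))$ to $F(\sigma)$. The terms outside $J$ that are missing from the two light sums come from permutations that are heavy for $U$. By (4) and Lemma 1 they contribute $O(\zeta r^2)$. Therefore

$$F(\sigma)\le\frac{r^2}2\Big(\alpha\min(\alpha,1-\kappa)+\sqrt\theta\,(1-\alpha^2)+O(\zeta)+o(1)\Big),$$

with an absolute constant in $O(\zeta)$. The sum of the first two terms in the parentheses is continuous and smaller than $1$ on $[0,1]$. A sufficiently small $\zeta$ proves the claim. □

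Near the peaks we will pay a bonus for keeping certain nodes. A family of numbers $c_{k,u}$, indexed by $k\le K$ and $u\in\sigma_k|_R$, is called *$\eta$-bounded* if

$$\sum_u|c_{k,u}|\le\eta\qquad\text{and}\qquad\sum_{l:\,u,w\in\sigma_l}c_{l,u}^2\le\eta^2/n \tag{5}$$

for every $k$ and for every ordered pair of adjacent nodes $u,w$ in the rows $R$.

**Lemma 5.** *There are numbers $c_{k,u}\in\{0,4r\}$, determined by the rows $R$ of the sample, such that whp the following hold.*

*(i) $|F(\sigma_k)-r^2/2|\le2n^{7/4}$ for all $k$.*

*(ii) Whenever $s=\operatorname{dist}_R(\sigma,\sigma_k)\le\kappa n$,*

$$F(\sigma)-F(\sigma_k)-\sum_{u\in\sigma_k|_R\setminus\sigma}c_{k,u}\le-\frac{rs}{20}.$$

*(iii) The family is $\eta$-bounded for $\eta=4n^{2-1/128}$.*

*Proof.* On $\mathcal G$, if $U$ consists of boundedly many sample permutations and single nodes, then all other sample permutations are light for $U$. We use this without further mention.

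For (i), the permutation $\sigma_k$ itself contributes $r^2/2+O(n)$. Condition on it, and apply Lemma 3 to the others with both signs, $W=r^2/2$ and $t=n^{7/4}$.

*The bonuses.* For a node $u$ in a row of $R$, let $\operatorname{st}(k,u)$ be the set of edges from $u$ to $\sigma_k|_R$. It has at most $r$ elements. Put

$$Z_{k,u}=\sum_{l\ne k}\;\sum_{e\in\operatorname{st}(k,u)}\omega_e(\sigma_l).$$

Then

$$\sum_{e\in\operatorname{st}(k,u)}A_e=r\,1_{u\in\sigma_k}+Z_{k,u}+O(1). \tag{6}$$

Lemma 3 with $W=r$ gives $\Pr[\mathcal G,\ |Z_{k,u}|>2r]\le4n^{-8}$. So whp $|Z_{k,u}|\le2r$ for all $k$ and $u$.

Call a pair $(k,i)$ with $i\in R$ *bad* if the node $u$ of $\sigma_k$ in row $i$ has $Z_{k,u}<-r/8$, or if another node $u$ in row $i$ has $Z_{k,u}>3r/4$. Such a node is a *witness*. For the node $u$ of $\sigma_k$ in row $i$, set $c_{k,u}=4r$ if $(k,i)$ is bad, and $c_{k,u}=0$ otherwise.

*Part (ii).* Let $U=\sigma|_R\setminus\sigma_k$ and $U'=\sigma_k|_R\setminus\sigma$. Expanding the quadratic form $F$ gives

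$$F(\sigma)-F(\sigma_k)=\sum_{u\in U}\sum_{e\in\operatorname{st}(k,u)}A_e-\sum_{u\in U'}\sum_{e\in\operatorname{st}(k,u)}A_e+\sum_eb_eA_e, \tag{7}$$

where $b_e=1$ inside $U$ and inside $U'$, $b_e=-1$ between them, and $b_e=0$ elsewhere. By (6), each changed row contributes at most $-r/8+O(1)$ to the first two sums once its bonus is subtracted. This holds for bad rows as well as for the others.

We bound the last sum simultaneously for all pairs of disjoint cliques $U,U'$ of size $s$, where $1\le s\le\kappa n$. There are at most $n^{4s}$ such pairs. Lemma 3 with $W=2\kappa ns$ shows that the light sum exceeds $rs/20$ with probability at most $2n^{-12s}$. By (4) and Lemma 1, the heavy permutations contribute at most $5s^2\le rs/80$. So whp the last sum in (7) is always at most $rs/16$, and (ii) follows.

*Part (iii).* Fix $p=320$ distinct pairs $(k_j,i_j)$. Condition on the permutations $\sigma_{k_j}$, assuming that different ones share at most $\log n$ nodes. Choose a potential witness $u_j$ for each pair. Put $z_j=-1/8$ if $u_j\in\sigma_{k_j}$ and $z_j=3/4$ otherwise. If all $u_j$ are witnesses, then $\sum z_jZ_{k_j,u_j}\ge r\sum z_j^2$.

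The conditioned permutations contribute $O(\log n)$ to this sum. Any two of the sets $\operatorname{st}(k_j,u_j)$ share at most $\log n$ edges. Hence Lemma 3 applies to $b=\sum z_j1_{\operatorname{st}(k_j,u_j)}$, with both $t$ and $W$ of the form $r\sum z_j^2+O(\log n)$. As $\theta<1$, it gives the bound $2n^{-2\sum z_j^2}$. Summing over the witnesses, the conditional probability that $\mathcal G$ holds and all $p$ pairs are bad is at most

$$2\big(n^{-1/32}+n\cdot n^{-9/8}\big)^p=O(n^{-p/32}).$$

Now let $X$ be one of the following two counts:

- the number of bad pairs $(k,i)$ for a fixed $k$;
- for fixed adjacent nodes $u,w$, with $u$ in row $i$, the number of $l$ such that $u,w\in\sigma_l$ and $(l,i)$ is bad.

Since $K/(n(n-1))\le n$, in both cases $\mathbb E\,1_{\mathcal G}\binom Xp=O(n^{p-p/32})$. Thus $\Pr[\mathcal G,\ X>n^{1-1/64}]=O(n^{-5})$. A union bound over the $O(n^4)$ counts gives (5). □

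### 3.3 Corrections from the Reserve Blocks

Fixing the assignment of some rows leaves a face isomorphic to a smaller quadratic assignment polytope (Jünger and Kaibel, 2001a, Section 3.5). A uniform vertex remains uniform on that face. We use this remaining randomness to realize bonuses that depend arbitrarily on the rows already seen.

**Lemma 6.** *Let $1\le j\le13$. Condition on the rows $R\cup B_1\cup\dots\cup B_{j-1}$ of the sample, and let $(c_{k,u})$ be an $\eta$-bounded family determined by them. There is $G\in\mathcal F$, determined by these rows and $B_j$, whose values $G(\sigma_k)$ are determined by the same rows, such that except with negligible probability*

$$\Big|G(\sigma_k)-\sum_uc_{k,u}\Big|\le\eta\,n^{-1/3}, \tag{8}$$

$$\Big|G(\sigma)-G(\sigma_k)+\sum_{u\in\sigma_k|_R\setminus\sigma}c_{k,u}\Big|\le\frac{\eta\log^3n}{n}\operatorname{dist}(\sigma,\sigma_k) \tag{9}$$

*for all $k$ and all $\sigma\in S_n$.*

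*Proof.* We may assume $\eta>0$. Let $N_l$ be the set of columns not yet used by $\sigma_l$, and $M=|N_l|\ge m$. Define

$$a_l=\sum_{u\in\sigma_l|_R}c_{l,u}x_u,\qquad \psi_l=\frac1{m(1-1/M)}\sum_{i\in B_j}\Big(x_{(i,\sigma_l(i))}-\frac1M\sum_{q\in N_l}x_{(i,q)}\Big),$$

and let $G=\sum_la_l\psi_l\in\mathcal F$.

Fix $k$ and $\sigma$ with $s=\operatorname{dist}(\sigma,\sigma_k)\ge1$. We have $\psi_k(\sigma_k)=1$, $\psi_k(\sigma)=1+O(s/n)$ and $|a_k|\le\eta$. So the term $l=k$ accounts for the explicit sums in (8) and (9), with an error $O(\eta s/n)$ in (9). It remains to bound the other terms, for which we also condition on all of $\sigma_k$.

We need two estimates. First, summing (5) over the nodes $w$ of one row gives $\sum_{l:\,u\in\sigma_l}c_{l,u}^2\le\eta^2$. For a clique $U$ in the rows $R$, the Cauchy–Schwarz inequality then yields

$$\sum_l\Big(\sum_{u\in U\cap\sigma_l}c_{l,u}\Big)^2\le\sum_{u,w\in U}\;\sum_{l:\,u,w\in\sigma_l}c_{l,u}^2\le2|U|\eta^2. \tag{10}$$

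Second, let $U$ be a clique in the rows $B_j$, and put $X_l=|\sigma_l\cap U|$ for $l\ne k$. These variables are independent and satisfy $\Pr[X_l\ge q]\le(|U|/M)^q/q!$. Hence $\mathbb E(X_l-\mathbb EX_l)^2e^{|X_l-\mathbb EX_l|}=O(|U|/n)$. For $Y=\sum_{l\ne k}b_l(X_l-\mathbb EX_l)$ this gives

$$\mathbb Ee^{zY}\le\exp\Big(O\Big(z^2\,\frac{|U|}n\sum b_l^2\Big)\Big)\qquad\text{whenever }|z|\max|b_l|\le1. \tag{11}$$

The sum $\sum_{l\ne k}a_l(\sigma_k)\psi_l(\sigma_k)$ equals $Y/(m(1-1/M))$ for such a $Y$, with $|b_l|\le\eta$ and, by (10), $\sum b_l^2\le2n\eta^2$. Taking $z=\pm1/(\eta\sqrt n)$ shows that $|Y|\le\eta\sqrt n\log^2n$ except with negligible probability. This proves (8).

For (9), write the increment as

$$\sum_{l\ne k}\big(a_l(\sigma)-a_l(\sigma_k)\big)\psi_l(\sigma)+\sum_{l\ne k}a_l(\sigma_k)\big(\psi_l(\sigma)-\psi_l(\sigma_k)\big).$$

Up to the same normalization, the first sum is a variable $Y$ with $|U|=m$ and $\sum b_l^2\le8s\eta^2$. The second is a difference of two such variables with $|U|\le s$ and $\sum b_l^2\le2n\eta^2$. In all three cases $|b_l|\le\eta$, so (11) gives $\mathbb Ee^{\pm Y/\eta}\le e^{O(s)}$. Hence $|Y|>\eta s\log^2n$ has probability at most $e^{O(s)-s\log^2n}$. There are at most $Kn^{2s}$ pairs $(k,\sigma)$ at distance $s$, and a union bound proves (9). □

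**Proposition 7.** *There is a constant $c>0$ such that whp the sample vertices are affinely independent and some $f\in\mathcal F$ has the following properties. It vanishes at all $\sigma_k$. For every $\sigma\in S_n$, if $\sigma_k$ is a sample permutation nearest to $\sigma$, then*

$$f(\sigma)\le-cn\operatorname{dist}_R(\sigma,\sigma_k)+o(n)\operatorname{dist}(\sigma,\sigma_k), \tag{12}$$

*where the term $o(n)$ does not depend on $\sigma$.*

*Proof.* Let $\eta=4n^{2-1/128}$. Apply Lemma 6 with block $B_1$ to the bonuses of Lemma 5, obtaining $G_1$. The function $f_1=F-r^2/2+G_1$ satisfies $|f_1(\sigma_k)|\le3\eta$. We must make these values exactly zero.

Let $d\in\mathbb R^K$ be determined by the rows $R\cup B_1$, and put $d^{(2)}=d$. For $j=2,\dots,13$, apply Lemma 6 with block $B_j$ and $c_{k,u}=d^{(j)}_k/r$. On $\mathcal G$ this family is $\|d^{(j)}\|_\infty$-bounded. Call the resulting function $G_j$, and put $d^{(j+1)}_k=d^{(j)}_k-G_j(\sigma_k)$. By (8) and (9), the sum $G^d=\sum_{j\ge2}G_j$ satisfies

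$$|G^d(\sigma_k)-d_k|\le n^{-4}\|d\|_\infty,\qquad|G^d(\sigma)-G^d(\sigma_k)|=O\Big(\|d\|_\infty\frac{\log^3n}n\Big)\operatorname{dist}(\sigma,\sigma_k).$$

The failure probabilities in Lemma 6 are negligible. So whp these bounds hold both for $d=(-f_1(\sigma_k))_k$ and for all unit vectors $e_1,\dots,e_K$.

The matrix $(G^{e_l}(\sigma_k))_{k,l}$ differs from the identity by at most $n^{-4}$ in each entry. As $K\le n^3$, it is invertible, and its inverse has norm at most $2$ on $\ell_\infty$. In particular the sample vertices are affinely independent. Moreover, there is $z\in\mathbb R^K$ with $\|z\|_1\le6K\eta n^{-4}\le\eta$ such that

$$f=f_1+G^d+\sum_lz_lG^{e_l}$$

vanishes on the sample.

If $\operatorname{dist}_R(\sigma,\sigma_k)\le\kappa n$ for some $k$, then $\operatorname{dist}(\sigma,\sigma_k)<n/3$. On $\mathcal G$ this $\sigma_k$ is the unique nearest sample permutation. Lemma 5(ii), (9) and the last estimates give (12), because $\eta\log^3n/n=o(n)$. Otherwise (12) follows from Lemma 4, because all functions added to $F-r^2/2$ are uniformly $o(n^2)$. □

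## 4 A Convex Combination with Prescribed Barycenter

### 4.1 Two Criteria for Membership

The *gauge* of $f\in H$ is

$$\|f\|_{\mathcal P}=\min\{t\ge0\mid f\in t\mathcal P\}=\max\{\langle f,h\rangle\mid h\in H,\ h\le1\text{ on }S_n\}.$$

It is subadditive and positively homogeneous.

A *cube* $Q$ consists of a permutation $\sigma$ and $\ell=\lfloor n/2\rfloor$ disjoint transpositions $t_1,\dots,t_\ell$. For $z\in\{\pm1\}^\ell$, put $f_Q(z)=f(\sigma\prod_{z_a=-1}t_a)$. If $f\in\mathcal F$, this is a multilinear polynomial of degree at most two. Its coefficient of $z_az_b$ is

$$C_Q(f)_{ab}=\tfrac14\big(f(\sigma)-f(\sigma t_a)-f(\sigma t_b)+f(\sigma t_at_b)\big).$$

We regard $C_Q(f)$ as a symmetric matrix with zero diagonal. From (2),

$$d_\lambda-2\chi_\lambda(t_a)+\chi_\lambda(t_at_b)=4\qquad(\lambda=2,3,\ a\ne b). \tag{13}$$

**Lemma 8.** *Let $p\ge2$.*

*(i) Every $f\in H$ satisfies $\|f\|_{\mathcal P}\le2D^{1/p}\|f\|_p$.*

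*(ii) If $f\in H_2$ or $f\in H_3$, then $\|f\|_{\mathcal P}\le30D^{1/p}(\mathbb E_Q\|C_Q(f)\|^p)^{1/p}$, where $Q$ is a uniformly random cube.*

*Proof.* Let $h\in H$ satisfy $h\le1$. As $h$ has mean zero, $\|h\|_1\le2$. Since $|v_\sigma(\tau)|\le D$, also $\|h\|_\infty\le2D$. Thus $\|h\|_q\le2D^{1/p}$ for the exponent $q$ conjugate to $p$. Hölder's inequality gives (i).

For (ii), let $C$ be symmetric with zero diagonal and $\|C\|\le1/2$. The operator norm is submultiplicative for entrywise products. So the matrix with entries $\sin(\pi C_{ab}/2)$ has norm at most $\sinh(\pi/4)<1$, and adding the identity makes it a covariance matrix. The signs $z_a$ of a centered Gaussian vector with this covariance satisfy $\mathbb Ez_a=0$ and, by the arcsine formula, $\mathbb Ez_az_b=C_{ab}$ for $a\ne b$.

Average the inequality $h_Q\le1$ over these signs and rescale $C$. With $\bar h_Q$ denoting the mean of $h$ on $Q$, we obtain

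$$\sum_{a<b}C_Q(h)_{ab}\,C_Q(f)_{ab}\le2\|C_Q(f)\|\,(1-\bar h_Q).$$

Averaging right translations over a conjugacy class acts on $H_\lambda$ as the scalar $\chi_\lambda/d_\lambda$. By (13), each term on the left therefore has expectation $\langle f,h\rangle/d_\lambda$. Finally, $d_\lambda/\binom\ell2\le5$, and the $q$-norm of $1-\bar h_Q$ is at most $3D^{1/p}$. Hölder's inequality proves (ii). □

### 4.2 Tilting the Uniform Distribution

For the rest of this section, fix $\mu\in(0,1)$ and assume $K_n\le K\le n^{15}$. Put $T=H_2\oplus H_3$ and $\Delta=\dim T\sim D$. Define

$$g(\sigma,\tau)=\Delta^{-1/2}(d_2\chi_2+d_3\chi_3)(\sigma^{-1}\tau),\qquad\rho=\Delta^{-1/2}g .$$

The function $g(\sigma,\cdot)$ is a unit vector in $T$. It satisfies $\langle g(\sigma,\cdot),f\rangle=\Delta^{-1/2}f(\sigma)$ for $f\in T$, and in particular

$$\mathbb E_\sigma\,g(\sigma,\tau)g(\sigma,\tau')=\rho(\tau,\tau'). \tag{14}$$

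Since $d_3=d_2+1$, formula (2) gives, with $a=|\sigma\cap\tau|$,

$$-O(1)\le g(\sigma,\tau)\le O((1+a)^2),\qquad\rho(\sigma,\tau)=(a/n)^2+O(1/n). \tag{15}$$

Write $g_k=g(\sigma_k,\cdot)$ and $\beta=\sqrt{2\mu L/K}=O(\log n/n)$. The tilted weight is

$$w=\prod_{k=1}^K(1+\beta g_k)=\sum_{j\ge0}w_j,\qquad w_j=\beta^j\sum_{|J|=j}\;\prod_{k\in J}g_k .$$

It is positive by (15). Fix $\nu\in(\mu,1)$, and let $\tilde w=w\,1_{w\le e^{\nu L}}$.

**Lemma 9.** *Whp the orthogonal projection of $\tilde w-\sum_{j\le10}w_j$ onto $\mathcal F$ has $2$-norm at most $n^{-3}$.*

*Proof.* Put $w_\le=\sum_{j\le10}w_j$ and $z=\tilde w-w_\le$. The function $w_\le$ is polynomially bounded. Let $\Gamma(\tau,\tau')=\mathbb E\,z(\tau)z(\tau')$, the expectation being over the sample. The expected squared norm in question is at most $(1+D)\,\mathbb E_{\tau,\tau'}|\Gamma|$. By Markov's inequality it suffices to show

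$$\mathbb E_{\tau,\tau'}|\Gamma|=O((\log n/n)^{11}).$$

We abbreviate $w(\tau),w(\tau')$ by $w,w'$, and put $|\tau\cap\tau'|=a=\alpha n$. Expand each of the $K$ independent factors to second order. By (14) and the bounded moments of $g$, uniformly for $s,s'\in[0,2]$,

$$\log\mathbb E\,w^sw'^{s'}\le\mu L\big(s(s-1)+s'(s'-1)+2ss'\alpha^2\big)+o(L). \tag{16}$$

Choose $s\in(0,1)$ with $\mu(1+s)<\nu$. Since $w-\tilde w\le e^{-s\nu L}w^{1+s}$, inequality (16) shows that

$$\mathbb E(w-\tilde w)=e^{-\Omega(L)},\qquad\mathbb E(w-\tilde w)w'=e^{-\Omega(L)}\quad\text{for }\alpha<\alpha_0, \tag{17}$$

if the constant $\alpha_0>0$ is small enough.

*Small overlaps.* Let $\alpha<\alpha_0$. By (17), replacing $\tilde w$ by $w$ changes $\Gamma$ by $e^{-\Omega(L)}$. After this replacement, orthogonality and (14) give the value $\sum_{j>10}\binom Kj(\beta^2\rho)^j$. Its absolute value is at most $(2L|\rho|)^{11}e^{2L|\rho|}$.

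By (15), $2L|\rho|=O((1+a)^2\log n/n)$. As $x/\log x$ increases for $x\ge3$, this is at most $\frac12(a+3)\log(a+3)$ once $\alpha_0$ is small. By (1), these pairs contribute at most

$$O\big((\log n/n)^{11}\big)\sum_{a\ge0}\frac{(1+a)^{22}(a+3)^{(a+3)/2}}{a!}+e^{-\Omega(L)},$$

and the series converges.

*Large overlaps.* Let $\alpha\ge\alpha_0$, and now put $s=1/(1+\alpha^2)$. We have $\tilde w\le e^{(1-s)\nu L}w^s$. For $s'=s$ the main term in (16) vanishes, so

$$\log\mathbb E\,\tilde w\tilde w'\le\frac{2\alpha^2}{1+\alpha^2}\,\nu L+o(L)\le\alpha\nu L+o(L).$$

The other terms of $\Gamma$ are polynomially bounded, because $\mathbb E\tilde w\le1$. By (1), overlap $\alpha n$ has probability at most $e^{-\alpha L+o(L)}$. Since $\nu<1$, these pairs contribute $e^{-\Omega(L)}$. □

### 4.3 The Terms of Higher Order

We now fix $p=24$, so that $D^{1/p}\le n^{1/6}$.

**Lemma 10.** *For $0\le\lambda\le3$ and $1\le j\le10$,*

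$$\big(\mathbb E\|P_\lambda w_j\|_p^p\big)^{1/p}=O\big(d_\lambda^{1/2}(\log n/n)^{j/2}\big).$$

*Proof.* For independent uniform $\tau_1,\dots,\tau_p$ and $A\subseteq\{1,\dots,p\}$, put

$$X=\mathbb E_\sigma\prod_{s=1}^p\chi_\lambda(\sigma^{-1}\tau_s),\qquad M_A=\mathbb E_\sigma\prod_{s\in A}g(\sigma,\tau_s).$$

Expanding the $p$-th power gives

$$\mathbb E\|P_\lambda w_j\|_p^p=d_\lambda^p\,\beta^{jp}\sum_{J_1,\dots,J_p}\mathbb E\Big[X\prod_{k\in\bigcup J_s}M_{\{s\,\mid\,k\in J_s\}}\Big], \tag{18}$$

where each $J_s$ ranges over the $j$-subsets of $\{1,\dots,K\}$.

Exchanging the order of expectations shows that $\mathbb EX^2=\mathbb E(\chi_\lambda/d_\lambda)^p=O(d_\lambda^{-p})$. Likewise, for a fixed even $q$ we have $\mathbb EM_A^q=\mathbb EM^{|A|}$, where $M$ is defined like $M_A$ but with $q$ independent permutations. Now $|M|\le\mathbb Eg^q=O(1)$, and (14) gives $\mathbb EM^2=\mathbb E\rho^q=O(\Delta^{-q/2})$. Hence $\|M_A\|_q=O(\Delta^{-1/2})$ if $|A|\ge2$.

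If $|A|=1$, then $M_A=0$. So a nonzero term in (18) involves some number $u\le jp/2$ of distinct indices $k$. There are $O(K^u)$ such terms. By Hölder's inequality each is $O(d_\lambda^{-p/2}\Delta^{-u/2})$. Since $K\ge\sqrt\Delta$, the total is $O\big(d_\lambda^{p/2}(K\beta^2/\sqrt\Delta)^{jp/2}\big)$. Finally, $K\beta^2/\sqrt\Delta=O(\log n/n)$. □

For $j\ge2$ this bound is at most $n^{-1/2+o(1)}$, except for $P_2w_2$ and $P_3w_2$. These two terms require the cubes.

**Lemma 11.** *For $\lambda\in\{2,3\}$ and every fixed cube $Q$, we have $\mathbb E\|C_Q(P_\lambda w_2)\|^p=O(n^{-p/3})$.*

*Proof.* For a uniformly random subset $I\subseteq\{1,\dots,K\}$,

$$w_2=2\beta^2\,\mathbb E_I\sum_{k\in I,\;l\notin I}g_kg_l .$$

By convexity it suffices to treat a fixed $I$.

Let $P=P_2+P_3$, and let $\mathcal L_l$ be the self-adjoint operator $f\mapsto P(g_lf)$ on $T$. It has mean zero. A unit vector $f\in T$ satisfies $f^2\le\Delta$, so

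$$|\langle f,\mathcal L_lf\rangle|\le\|g_l\|_8\,\|f^2\|_{8/7}=O(\Delta^{1/8})=O(\sqrt n).$$

The positive semidefinite operator $\mathbb E\mathcal L_l^2$ commutes with translations, and hence is scalar on each of $H_2$ and $H_3$. The kernel of $P$ is $\sqrt\Delta\,g$, so by (14) the trace of $\mathbb E\mathcal L_l^2$ is $\Delta\,\mathbb Eg^2\rho=O(n^2)$. Therefore $\|\mathbb E\mathcal L_l^2\|=O(n^{-2})$. By (3) and $K\ge K_n$, except with negligible probability the sum $\mathcal L=\sum_{l\notin I}\mathcal L_l$ satisfies

$$\|\mathcal L\|\le\Lambda:=\frac{\sqrt K\log^3n}{n}.$$

Condition on permutations outside $I$ for which this holds.

Let $u_{ab}\in H_\lambda$ represent the functional $f\mapsto C_Q(f)_{ab}$, with $u_{aa}=0$. Right translation by $t_c$ is an isometry. It multiplies $u_{ab}$ by $-1$ if $c\in\{a,b\}$ and fixes it otherwise. So the vectors $u_{ab}$ with $a<b$ are orthogonal. By (13), each has squared norm $d_\lambda$.

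The matrix that we must bound is $\sum_{k\in I}X_k$, where

$$(X_k)_{ab}=\beta^2\langle\mathcal Lu_{ab},g_k\rangle .$$

The $X_k$ are independent and centered. Bessel's inequality gives

$$\|X_k\|\le\|X_k\|_F\le\beta^2\Lambda\sqrt{2d_\lambda}\le n^{-1/2+o(1)}.$$

For a unit vector $z\in\mathbb R^\ell$,

$$\sum_{k\in I}\mathbb E|X_kz|^2\le\frac{K\beta^4}\Delta\sum_b\Big\|\mathcal L\sum_az_au_{ab}\Big\|_2^2\le\frac{K\beta^4\Lambda^2\,\ell\,d_\lambda}\Delta\le n^{-1+o(1)} .$$

By (3), $\|\sum X_k\|\le n^{-1/3}$ except with negligible probability. This norm is always polynomially bounded, so the moment bound follows. □

**Proposition 12.** *For fixed $\mu\in(0,1)$ and $K_n\le K\le n^{15}$, whp*

$$\Big\|\sqrt{\frac{2\mu L}{KD}}\;\sum_{k=1}^Kv_{\sigma_k}\Big\|_{\mathcal P}\le1+o(1).$$

*Proof.* Let $P_H$ be the projection onto $H$. Since $\tilde w\ge0$, the vector $P_H\tilde w=\mathbb E_\tau\,\tilde w(\tau)v_\tau$ has gauge at most $\mathbb E_\tau\tilde w(\tau)$. By Lemma 9 and the case $\lambda=0$ of Lemma 10, this is $1+o(1)$ whp.

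With $z$ as in the proof of Lemma 9, we have

$$\frac\beta{\sqrt\Delta}\sum_kv_{\sigma_k}=P_H\tilde w-P_Hz-\sum_{j=2}^{10}\sum_{\lambda=1}^3P_\lambda w_j+\frac{\beta d_1}{\sqrt\Delta}\sum_k\chi_1(\sigma_k^{-1}\,\cdot\,).$$

Every term after the first has gauge $o(1)$ whp:

- For $-P_Hz$, use Lemma 9 and Lemma 8(i) with exponent $2$.
- For $-P_2w_2$ and $-P_3w_2$, use Lemma 11 and Lemma 8(ii).
- For the other terms $-P_\lambda w_j$, use Lemma 10 and Lemma 8(i).
- At each point, the last sum consists of $K$ independent centered variables with bounded moments. So the last term has expected $p$-norm $O(\beta\sqrt K/n)=n^{-1/2+o(1)}$, and Lemma 8(i) applies.

Subadditivity and $\Delta\sim D$ complete the proof. □

## 5 Faces, Marginals, and Volume

### 5.1 The Threshold

**Theorem 13.** *Fix $\varepsilon\in(0,1)$, and choose $K\ge1$ vertices of $\mathcal{QAP}_n$ independently and uniformly. The following hold with probability tending to $1$ as $n\to\infty$.*

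*(i) If $K\le(1-\varepsilon)\dfrac{n^3}{4\log n}$, they are exactly the vertices of a face, and this face is a $(K-1)$-simplex.*

*(ii) If $K\ge(1+\varepsilon)\dfrac{n^3}{4\log n}$, no proper face contains all of them.*

*The same statements hold for a uniformly random set of $K$ vertices.*

*Proof.* The property in (i) passes to subsets, and that in (ii) to supersets. So it suffices to treat the two extreme values of $K$. For these, a repetition has probability at most $K^2/n!$, and the two sampling models are equivalent.

For (i), apply Proposition 7 to two partitions of the rows whose reserve blocks are disjoint. This is possible because $26\delta<1$. The two main parts cover all rows. By (12), the sum of the two resulting functions is at most $-(c-o(1))n\min_k\operatorname{dist}(\sigma,\sigma_k)$. It is therefore zero on the sample and negative at every other permutation. It defines the required face, which is a simplex by affine independence.

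For (ii), choose $\mu<1$ with $\mu(1+\varepsilon)>1$. As $2LK/D\to1+\varepsilon$, Proposition 12 shows that the barycenter of the sample has gauge less than $1$ whp. It is then an interior point of $\mathcal P$, and lies in no proper face. □

Once $K\ge5n^2\log n$, a union bound shows that whp every edge occurs in the sample. From there up to $(1-\varepsilon)K_n$, almost all of the faces in (i) thus lie in none of the trivial facets $y_e\ge0$.

The *second-order marginals* of a distribution on $S_n$ are the probabilities $\Pr[\sigma(i)=j,\ \sigma(k)=l]$.

**Corollary 14.** *Fix $\varepsilon\in(0,1)$.*

*(i) If $1\le K\le(1-\varepsilon)K_n$, then $\mathcal{QAP}_n$ has $(1-o(1))\binom{n!}K$ faces of dimension $K-1$. Whp every distribution supported on the sample is the only distribution on $S_n$ with its second-order marginals.*

*(ii) If $(1+\varepsilon)K_n\le K\le D$, then there are $o\big(\binom{n!}K\big)$ faces of dimension $K-1$. Whp every distribution whose support is the sample shares its second-order marginals with a distribution of full support.*

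*Proof.* Every face of dimension $K-1$ is determined by $K$ affinely independent vertices in it. This gives an injection from these faces to $K$-sets, and both counts follow from Theorem 13.

A point of a simplex face has only one representation as a convex combination of vertices of the polytope. In (ii), a positive combination of the sample lies in no proper face. It is a relative interior point, and hence a positive combination of all vertices. □

### 5.2 Radius and Volume

**Theorem 15.**

*(i) Fix $\varepsilon\in(0,1)$, and let $\vartheta$ be a uniformly random unit vector in $H$. Whp*

$$(1-\varepsilon)\sqrt{2\log n!}\;\vartheta\in\mathcal P\qquad\text{and}\qquad\max_{f\in\mathcal P}\langle f,\vartheta\rangle\le(1+\varepsilon)\sqrt{2\log n!}\,.$$

*(ii) In the coordinates $(x,y)$, the $D$-dimensional Euclidean volume of the quadratic assignment polytope satisfies*

$$\operatorname{vol}(\mathcal{QAP}_n)^{1/D}=(1+o(1))\,\frac{\sqrt{8\pi e\log n}}{n^{5/2}}\,.$$

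*Proof.* Let $\gamma$ be a standard Gaussian vector in $H$. Whp $\|\gamma\|_2\sim\sqrt D$. For $K=n^{15}$ and $X_k=v_{\sigma_k}$, the error in Bentkus' theorem is $O(D^{7/4}/\sqrt K)=o(1)$. So Proposition 12 gives $\sqrt{2\mu L/D}\,\gamma\in\mathcal P$ whp, for every fixed $\mu<1$. Each $\langle\gamma,v_\sigma\rangle$ is Gaussian with variance $D$, and a union bound over the $e^L$ vertices gives the second assertion of (i).

Let $\mathcal B$ be the unit ball of $H$. Part (i) implies

$$(\operatorname{vol}\mathcal P/\operatorname{vol}\mathcal B)^{1/D}\ge(1-o(1))\sqrt{2L}.$$

By Urysohn's inequality, the left side is at most $\mathbb E\max_\sigma\langle v_\sigma,\vartheta\rangle$. This in turn is at most $\sqrt{2LD}/\mathbb E\|\gamma\|_2\sim\sqrt{2L}$. Also, $(\operatorname{vol}\mathcal B)^{1/D}\sim\sqrt{2\pi e/D}$.

The linear map $\Psi f=(\mathbb Efx,\mathbb Efy)$ sends $\mathcal P$ to a translate of $\mathcal{QAP}_n$. Each $y_e$ occurs twice as a matrix entry of the representation on ordered pairs. By Schur orthogonality, the spaces $\Psi H_\lambda$ are orthogonal, and $\Psi$ multiplies squared lengths by $2/d_1$, $1/(2d_2)$ and $1/(2d_3)$ on $H_1$, $H_2$ and $H_3$, respectively. Since $\dim H_1/D=O(n^{-2})$, it multiplies $D$-th roots of volumes by $(1+o(1))/n$. Thus

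$$\operatorname{vol}(\mathcal{QAP}_n)^{1/D}\sim\frac1n\sqrt{\frac{4\pi eL}D}\,,$$

which is (ii). □

For comparison, consider the relaxation given by the affine hull and the trivial facets $y\ge0$. Its projection to the $y$-coordinates contains a central $D$-dimensional section of the cube with sides $[0,2/(n(n-1))]$. Central sections of a unit cube have volume at least one (Vaaler, 1979). So the $D$-th root of the volume of this relaxation is at least $2/n^2$, which exceeds that of $\mathcal{QAP}_n$ by a factor $\Omega(\sqrt{n/\log n})$.

## 6 Conclusions

The short affine dependencies among the vertices of $\mathcal{QAP}_n$ limit its neighborliness to three, but they have no effect on the threshold for typical vertex sets. In that threshold, in its radius in typical directions, and in the $D$-th root of its volume, the isotropic polytope is governed to first order by its dimension and its number of vertices. All our statements are asymptotic, and we have not estimated the width of the transition. The uniqueness in Corollary 14 also comes without an efficient method for reconstructing the permutations from their marginals. It would be interesting to find one for values of $K$ well beyond $n^2\log n$, and to describe the facets that contain the typical faces in this range.
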